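# Optimal regression-type shrinkage of a large covariance matrix with two-step monotone missing data

Claude

*Autonomous unpublished manuscript*

*We study covariance estimation under quadratic loss for normal data with 2-step monotone missing values, when the dimension and both sample sizes grow proportionally. For population eigenvalues bounded away from zero and infinity, we determine the asymptotically smallest risk among regression-type estimators, a nonparametric class containing the MLE and the oracle shrinkage estimators of Hyodo, Shutoh, Seo and Pavlenko (2013). We construct a data-driven estimator that is asymptotically at least as good as this whole class and as oracle nonlinear shrinkage of the complete cases. Under the spectral moment condition of Hyodo et al. alone, it improves on their estimator by an explicit margin. The margin stays positive if the population stays away from sphericity and both blocks carry a non-vanishing share of the variance.*

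**Key Words** Monotone missing data; High-dimensional estimation; Nonlinear shrinkage; Equivariance.

**Mathematics Subject Classification** 62H12; 62F12; 60B20.

## 1 Introduction

When the number of variables $p$ is comparable to the sample size, the sample covariance matrix is a poor estimator of $\Sigma$. For complete data the remedies are well understood. Ledoit and Wolf (2004) found the best linear shrinkage, and Ledoit and Péché (2011) described the best nonlinear transformation of the sample eigenvalues. Feasible versions and refinements are due to Ledoit and Wolf (2020), Ding et al. (2024), Lin and Pan (2024) and Bodnar et al. (2026), among others.

Less is known when a block of variables is absent from part of the sample. Anderson and Olkin (1985) gave the MLE for this 2-step monotone scheme, and Gramacy et al. (2007) regularized the regressions on which it rests. For missing data more generally, Lounici (2014) and Cai and Zhang (2016) obtained convergence rates under structural assumptions on $\Sigma$, and Yu et al. (2020) used separate linear weights for different blocks.

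The closest work is Hyodo et al. (2013). They shrink an unbiased estimator linearly towards the identity and show that the result asymptotically dominates the Ledoit and Wolf (2004) estimator computed from the complete cases. They do not address how small the risk can be made, nor whether nonlinear shrinkage of the complete cases can be beaten.

In this paper we replace their two-parameter family by the class of all *regression-type* estimators. These are linear in the partly observed variables in the off-diagonal block and quadratic in them in the last block. They may depend on the fully observed variables in any measurable, orthogonally equivariant way. For normal data, proportional growth and a spectrum bounded away from zero and infinity, we find the optimal risk of this class and reach it without knowing $\Sigma$. The optimal rule predicts the missing scores along the principal components of the fully observed block and then shrinks each component separately. We also give explicit margins over the estimator of Hyodo et al. and over the complete-case nonlinear oracle, and prove asymptotic Bayes optimality for a family of priors.

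Section 2 introduces the class and its optimal risk. Section 3 constructs the estimator and states its optimality and dominance properties. Section 4 evaluates the risks in an example, and Section 5 concludes. The proofs are in the Appendix.

## 2 Regression-type estimators and their asymptotic risk under the 2-step monotone missing data

Let $\mathbf x=(\mathbf x_1',\mathbf x_2')'\sim N_p(\boldsymbol\mu,\Sigma)$, with $\Sigma>0$ and blocks of sizes $p_1$ and $p_2$. We have $N_1$ observations of $\mathbf x$ and $N_2$ observations of $\mathbf x_1$, all independent. Put $n_1=N_1-1$ and $n=n_1+N_2$.

We write $|M|^2=\operatorname{tr}MM'$, $\|M\|_F^2=|M|^2/p$, and $\|M\|$ for the operator norm. The symmetric matrix with blocks $T_{11},T_{12},T_{22}$ is denoted by $[T_{11},T_{12},T_{22}]$. The risk is $R(T)=\mathrm E\|T-\Sigma\|_F^2$. With $a_i=\operatorname{tr}\Sigma^i/p$, we use the following conditions, of which C1 and C3 are those of Hyodo et al.

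- C1: $a_1,\dots,a_4$ have finite positive limits.
- C2: the eigenvalues of $\Sigma$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.
- C3: $p\to\infty$, $p_1/n_1\to c_0\in[0,\infty)$, $p/n_1\to c_1\in(0,\infty)$ and $N_2/n\to c_4\in(0,1)$.

To remove $\boldsymbol\mu$, take $n_1$ orthonormal contrasts of the complete observations, $N_2-1$ of the incomplete ones, and the standardized difference of the two sample means of $\mathbf x_1$. Divide them by $\sqrt n$. The data are then
$$X\quad\text{and}\quad JY,\qquad J=(I_{n_1},\,0):n_1\times n,$$
where $(X,Y)$ is an $n\times(p_1+p_2)$ matrix with independent $N_p(0,\Sigma/n)$ rows. The last $N_2$ rows of $Y$ are unobserved. Translation invariant estimators are exactly the functions of $(X,JY)$.

Let $S=(n/n_1)(JX,JY)'(JX,JY)$ be the complete-case covariance matrix, and let $\bar S=(n/N_2)X'(I-J'J)X$. Then $\bar S$ is unbiased for $\Sigma_{11}$ and independent of $S$. The second unbiased estimator of Hyodo et al. is $\hat\Sigma_2=[X'X,S_{12},S_{22}]$.

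**Definition 2.1.** The class $\mathcal R$ consists of all
$$T=[\,A(X),\ F(X)JY,\ Y'J'Q(X)JY+\rho(X)I\,],\tag{2.1}$$
where $A,F,Q,\rho$ are measurable, $A$ and $Q$ are symmetric, and for every orthogonal $O$,
$$A(XO)=O'A(X)O,\quad F(XO)=O'F(X),\quad Q(XO)=Q(X),\quad\rho(XO)=\rho(X).$$
These functions may depend on $\Sigma$ and on the dimensions. No smoothness or boundedness is required.

Whenever they are defined, the MLE, $S$ and both unbiased estimators of Hyodo et al. belong to $\mathcal R$. So do their nonrandom linear combinations with $I$, with separate weights for each block if desired. One also stays in $\mathcal R$ by inserting into the MLE formulas any eigenvalue shrinkage of $X'X$, together with a ridge or principal component regression of $JY$ on $JX$ with a common nonrandom tuning parameter.

Let $r=\min(n,p_1)$ and let $X=\sum_{i\le r}s_iv_iu_i'$ be a singular value decomposition, with orthogonal matrices $V=(v_1,\dots,v_n)$ and $U=(u_1,\dots,u_{p_1})$. Throughout, singular bases and eigenbases are drawn uniformly among the admissible ones. Put
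$$y_i=Y'v_i,\qquad d_i=|y_i|^2,\qquad f_i=u_i'\Sigma_{11}u_i,\qquad g_i=u_i'\Sigma_{12}y_i.$$
Define $\kappa>0$ by either of the equivalent equations
$$\sum_{i=1}^n\frac{d_i}{d_i+\kappa}=n_1,\qquad\sum_{i=1}^n\frac{\kappa}{d_i+\kappa}=N_2.\tag{2.2}$$
For $q\in\mathbb R^n$ and $\rho\in\mathbb R$, let
$$\Phi(q,\rho)=\Big|\sum_iq_iy_iy_i'+\rho I-\Sigma_{22}\Big|^2+\sum_i\kappa(2d_i+\kappa)q_i^2-\frac{\kappa^2}{N_2}\Big(\sum_iq_i\Big)^2,\tag{2.3}$$
and set
$$L^*=\frac1p\Big\{|\Sigma_{11}|^2-\sum_{i\le p_1}f_i^2+2\Big(|\Sigma_{12}|^2-\sum_{i\le r}\frac{g_i^2}{d_i+\kappa}\Big)+\min_{q,\rho}\Phi(q,\rho)\Big\}.\tag{2.4}$$

**Proposition 2.1.** *Under C2 and C3,*
$$\inf_{T\in\mathcal R}R(T)=\mathrm E[L^*]+o(1).$$

**Proof:** See Appendix (A.2).

With $\kappa=0$, (2.4) would be the smallest loss obtainable by combining $u_iu_i'$, $u_iy_i'$, $y_iy_i'$ and $I$ in the respective blocks, which requires all of $Y$. The scalar $\kappa$ therefore measures the cost of the missing rows.

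## 3 The shrinkage estimator for high-dimensional data with 2-step monotone missing values

### 3.1 The suggested estimator

We estimate the shrinkage coefficients by sample splitting, as Abadir et al. (2014) and Lam (2016) do for complete data. Set aside $m=\lfloor\sqrt{n_1}\rfloor$ complete rows and form from them $S_{\rm out}$, with $mS_{\rm out}\sim W_p(\Sigma,m)$. A check marks quantities computed from the remaining rows. Thus $\check n=n-m$, $\check n_1=n_1-m$, and $\check S,\check\Sigma_2$ are the unbiased analogues of $S,\hat\Sigma_2$.

With $\check\pi=\check n_1/\check n$, put
$$\hat d_i=\frac{|\check Y'\check J'\check J\check v_i|^2}{\check\pi^2}-\frac{1-\check\pi}{\check\pi\check n_1}|\check J\check Y|^2,\qquad i\le\check n,$$
replacing any nonpositive value by 1. Let
$$\hat K=\sum_i\hat d_i\check v_i\check v_i',\qquad z_i=\check Y'\check J'(\check J\hat K\check J')^{-1}\check J\check v_i.$$
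These quantities are observable. If the columns of $\check Y$ had covariance proportional to $\hat K$, then $\hat d_iz_i$ would be the best linear predictor of the score $\check Y'\check v_i$.

We also use a control variate, in the spirit of semi-supervised mean estimation (Zhang et al., 2019). If $(\mathbf a_k',\mathbf b_k')$ are the rows of $\sqrt n(\check J\check X,\check J\check Y)$, let
$$\Xi=\bar S\check S_{12}-\frac1{\check n_1(\check n_1-1)}\sum_{j\ne k}\mathbf a_j\mathbf a_j'\mathbf a_k\mathbf b_k'.$$

Let $\mathcal L$ be the linear span of the following $O(p)$ matrices:

(a) $[\check u_i\check u_i',0,0]$, $[0,\check u_iz_i',0]$ and $[0,0,z_iz_i']$, for all $i$ for which they are defined, and $[0,0,I]$;

(b) the three blocks of $\check\Sigma_2$, each padded with zeros, and $[0,\Xi,0]$;

(c) $\check w_i\check w_i'$ and $[(\check w_i\check w_i')_{11},0,0]$ for an eigenbasis $(\check w_i)$ of $\check S$, the matrix $[\bar S,0,0]$, and the eigenprojections of $\check\Sigma_2$.

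Our estimator $\hat\Sigma_3^*$ is obtained by projecting $S_{\rm out}$ orthogonally onto $\mathcal L$ and then setting negative eigenvalues to zero. Family (a) alone gives Theorem 3.1. Families (b) and (c) give the margins of Subsection 3.3.

### 3.2 Optimality

**Theorem 3.1.** *Under C3, uniformly over all $\Sigma$ satisfying C2,*
$$R(\hat\Sigma_3^*)\le\mathrm E[L^*]+o(1)=\inf_{T\in\mathcal R}R(T)+o(1).$$

**Proof:** See Appendix (A.3).

For the following priors, the restriction to $\mathcal R$ can be removed. Write $B=\Sigma_{11}^{-1}\Sigma_{12}$ and $\Sigma_{22\cdot1}=\Sigma_{22}-\Sigma_{21}B$.

**Corollary 3.2.** *Assume C3 with $\lim p_2/p>0$. Let $\Sigma_{11}$ have any orthogonally invariant prior with eigenvalues in a fixed compact subset of $(0,\infty)$. Independently, let $\Sigma_{22\cdot1}^{-1}\sim W_{p_2}(I/\nu,\nu)$, with $\nu$ an integer and $\lim\nu/p_2\in(1,\infty)$. Given both, let $B$ have independent $N(0,\Sigma_{22\cdot1}/(\lambda n))$ rows, with $\lambda>0$ fixed. Then the Bayes risk of $\hat\Sigma_3^*$ is within $o(1)$ of the minimum over all translation invariant estimators.*

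**Proof:** See Appendix (A.4).

### 3.3 Dominance properties

Let $t_a=\operatorname{tr}\Sigma_{aa}/p$, $\alpha=a_2-a_1^2$, and
$$\alpha_{aa}=\Big\|\Sigma_{aa}-\frac{pt_a}{p_a}I\Big\|_F^2,\quad\alpha_{12}=2\|\Sigma_{12}\|_F^2,\quad\beta_{11}=\frac{pt_1^2}n,\quad\beta_{12}=\frac{2pt_1t_2}{n_1},\quad\beta_{22}=\frac{pt_2^2}{n_1}.$$
Put $\beta_2=\beta_{11}+\beta_{12}+\beta_{22}$ and $\ell(x,y)=xy/(x+y)$.

Let $\hat\Sigma_f^*$ and $\hat\Sigma_2^*$ be the linear shrinkage estimators based on $S$ and $\hat\Sigma_2$. By Hyodo et al. (2013, Section 3 and Appendix A.4), under C1 and C3,
$$R(\hat\Sigma_f^*)=\ell(\alpha,c_1a_1^2)+o(1),\qquad R(\hat\Sigma_2^*)=\ell(\alpha,\beta_2)+o(1).\tag{3.1}$$
The difference is the gain in their Proposition 3.2, where the printed factor $\alpha$ should read $\alpha^2$.

Their Proposition 3.1 treats another estimator when $p_1/n_1\to0$. The gain stated there is a multiple of $a_1-\operatorname{tr}\Sigma_{22\cdot1}/p$. It tends to zero, because $\Sigma-[0,0,\Sigma_{22\cdot1}]$ has rank $o(p)$ and lies between $0$ and $\Sigma$. We therefore take $\hat\Sigma_2^*$ as the benchmark. The next result does not need C2.

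**Proposition 3.3.** *Assume C1 and C3, and define*
$$G_1=\ell(\alpha,\beta_2)-\sum_{a\le b}\ell(\alpha_{ab},\beta_{ab}),\qquad G_2=\frac{c_1c_4t_1\alpha_{12}^4}{2\tau(\alpha_{12}+\beta_{12})^2},$$
*where $\tau=(\operatorname{tr}\Sigma_{21}\Sigma_{11}\Sigma_{12}+c_1t_2\operatorname{tr}\Sigma_{11}^2)/p$.*

(i) *$G_1\ge0$ and $R(\hat\Sigma_2^*)-R(\hat\Sigma_3^*)\ge G_1-o(1)$.*

(ii) *If $\liminf t_1t_2>0$, then $R(\hat\Sigma_2^*)-R(\hat\Sigma_3^*)\ge G_1+G_2-o(1)$. If also $\lim\alpha>0$, then $\liminf(G_1+G_2)>0$.*

**Proof:** See Appendix (A.5).

Now let $(w_i)$ be an eigenbasis of $S$ and $\Sigma_{\rm or}=\sum_i(w_i'\Sigma w_i)w_iw_i'$. Among all matrices with these eigenvectors, this oracle has the smallest loss. Its risk is thus a lower bound for every eigenvalue shrinkage of the complete cases.

**Proposition 3.4.** *Assume C2 and C3, and put $e_0=2p_1\alpha_{11}/(2p_1+n_1\lambda_+/\lambda_-)$. Then*
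$$R(\Sigma_{\rm or})-R(\hat\Sigma_3^*)\ge\frac{e_0^2}{e_0+pt_1^2/N_2}-o(1).$$
*Moreover, $R(\hat\Sigma_3^*)\le R(\phi(\hat\Sigma_2))+o(1)$ for every fixed continuous function $\phi$ applied to the eigenvalues.*

**Proof:** See Appendix (A.6).

Since $\alpha_{11}\le\lambda_+^2p_1/p$, this margin stays positive whenever $\liminf\alpha_{11}>0$.

## 4 Numerical results

The numbers below are evaluations of limiting formulas, not simulations. Take $p_1=p_2$, $N_1=N_2$, $p/n_1\to2$ and $\Sigma=[I,\theta I,I]$ with $0<\theta<1$.

Here $f_i=1$ and $\min\Phi=0$. Uniformly in $i$, with $s_i=0$ for $i>r$,
$$d_i=\theta^2s_i^2+(1-\theta^2)/2+o_P(1),\qquad g_i=\theta^2s_i+o_P(1).$$
Put $t=\{\kappa+(1-\theta^2)/2\}/\theta^2$ and $x=p_1^{-1}\sum_{i\le p_1}t/(s_i^2+t)$. In the limit, the Marchenko–Pastur equation gives $2t(1-x)=x(1+x)$, and (2.2) gives $\kappa(1+x)=\theta^2t$. Hence
$$\mathrm E[L^*]\to\theta^2x,\qquad\text{where }x\in(0,1)\text{ solves }\theta^2x^2=(1-\theta^2)(1-x).$$

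Table 4.1: Limiting risks

| | $\theta=0.5$ | $\theta=0.8$ | $\theta=0.95$ | $\theta=0.99$ |
|---|---|---|---|---|
| $\hat\Sigma_f^*$ | 0.222 | 0.485 | 0.622 | 0.658 |
| $\hat\Sigma_2^*$ | 0.219 | 0.469 | 0.595 | 0.628 |
| $\hat\Sigma_3^*$, bound of Proposition 3.3 | 0.199 | 0.371 | 0.426 | 0.436 |
| $\hat\Sigma_3^*$, bound of Theorem 3.1 | 0.198 | 0.333 | 0.252 | 0.130 |

As $\theta\to1$, the limiting risk of $\hat\Sigma_2^*$ tends to $7/11$, while the bound for $\hat\Sigma_3^*$ tends to zero. The improvement can thus exceed any fixed factor.

## 5 Conclusion

For normal 2-step monotone samples satisfying C2 and C3, we found the optimal risk of regression-type estimators and an estimator that reaches it. The same estimator improves, by explicit margins, on linear shrinkage with missing data and on oracle nonlinear shrinkage of the complete cases.

The results are asymptotic, and no convergence rate is claimed. Optimality among estimators of arbitrary form is proved only for the priors of Corollary 3.2. Non-normal data and patterns with more than two steps are left open.

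## Appendix

### A.1 Preliminary results

We use three standard facts.

- (P1) If $G$ is a $k\times l$ standard normal matrix, then $P(\|G\|>\sqrt k+\sqrt l+t)\le e^{-t^2/2}$. If $l\ge k+4$ and $t\ge1$, its pseudoinverse satisfies $P\{\|G^+\|\ge et\sqrt l/(l-k+1)\}\le t^{-(l-k)}$ (Halko et al., 2011, Section 10).
- (P2) A smooth function $f$ of a standard normal vector satisfies $\operatorname{Var}f\le\mathrm E|\nabla f|^2$.
- (P3) If $f$ is $L$-Lipschitz on $SO(n)$ for $|\cdot|$, then under Haar measure $P(|f-\mathrm Ef|>t)\le2e^{-cnt^2/L^2}$, with $c>0$ absolute (Meckes, 2019, Theorem 5.17).

In A.1 and A.2 we assume C2 and C3, and $c,C$ denote positive constants. Write $Y=XB+Z$. Then $Z$ is independent of $(X,U,V)$ and has independent $N(0,\Sigma_{22\cdot1}/n)$ rows, with $\Sigma_{22\cdot1}\ge\lambda_-I$.

If $\lim p_2/n>0$, choose a constant $b$ such that
$$\mathcal E=\{\|X\|^2\le b,\ \|Y\|^2\le b,\ \min_id_i\ge1/b\}$$
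has probability tending to one. This is possible by (P1) and a union bound, since conditioning on $(X,V)$ gives $P(d_i\le t)\le P(\lambda_-\chi^2_{p_2}/n\le t)$. If $p_2/n\to0$, omit the condition on $d_i$.

Put $\Lambda=V'XU$, $\tilde Y=V'Y$ and $D=\operatorname{diag}(d_i)$. A *sign change* multiplies $u_i$ and $y_i$, where they exist, by a common $\epsilon_i=\pm1$, and leaves $V$ and $\Lambda$ fixed. It preserves $\mathcal E$, $d_i$, $f_i$, $g_i$ and $\Phi$.

**Lemma A.1.** *$V$ is Haar distributed and independent of $(\Lambda,U,\tilde Y)$, and sign changes preserve the joint law. Suppose that*
$$T=[U\tilde AU',\ U\tilde F\tilde Y,\ \tilde Y'\tilde Q\tilde Y+\rho I],\tag{A.1}$$
*where $\tilde A,\tilde Q$ are symmetric and $\tilde A,\tilde F,\tilde Q,\rho$ are invariant under sign changes. Then the average of $|T-\Sigma|^2$ over all sign changes equals*
$$L_1+2L_2+L_3+\sum_{i\ne j}\tilde Q_{ij}^2(y_i'y_j)^2,$$
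*where*
$$L_1=|\Sigma_{11}|^2+|\tilde A|^2-2\sum_i\tilde A_{ii}f_i,\qquad L_2=|\Sigma_{12}|^2+\operatorname{tr}\tilde FD\tilde F'-2\sum_{i\le r}\tilde F_{ii}g_i,$$
$$L_3=L_3(\tilde Q,\rho)=\Big|\sum_i\tilde Q_{ii}y_iy_i'+\rho I-\Sigma_{22}\Big|^2+\sum_{i\ne j}d_id_j\tilde Q_{ij}^2.$$

**Proof.** Multiplying $(X,Y)$ on the left by an orthogonal $O$ preserves its law, sends $V$ to $OV$, and fixes $(\Lambda,U,\tilde Y)$. This gives the first claim.

Changing the signs of the triples $(u_i,v_i,y_i)$ preserves the law, because the decomposition was drawn uniformly. By the first claim the signs of the $v_i$ may then be restored. The formula follows by expanding the squares, since $1$ and the products $\epsilon_i\epsilon_j$, $i<j$, are orthonormal. □

The next lemma is a version for Haar subspaces of the equivalence between sketching and ridge regularization; compare LeJeune et al. (2024). Define
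$$H=V'J'(JVDV'J')^{-1}JV.$$
Then $HDx=x$ for every $x$ in the range $\mathcal V$ of $V'J'$. In particular $HDH=H$ and $\operatorname{tr}HD=n_1$. For $q\in\mathbb R^n$, put
$$\zeta=\frac{\kappa^2}{N_2}\sum_jq_j,\qquad\psi_i=(d_i+\kappa)^2q_i-\zeta,\qquad\Psi=\operatorname{diag}(\psi_i).\tag{A.2}$$

**Lemma A.2.** *Let $V$ be Haar distributed, and let $D$ and $q$ be nonrandom, with $1/b\le d_i\le b$ and $\max|q_i|$ bounded. The following hold uniformly.*

(i) *$\mathrm EH_{ii}=(d_i+\kappa)^{-1}+O(1/n)$.*

(ii) *$\mathrm E\{(H\Psi H)_{ij}-q_i\delta_{ij}\}^2=O(1/n)$.*

(iii) *Let $M$ be nonrandom and symmetric, with $M_{ii}=d_i$ and $\|M\|\le b$. With $\Pi=V'J'JV$ and $\pi=n_1/n$,*
$$\max_i\Big|\pi^{-2}(\Pi M\Pi)_{ii}-\frac{1-\pi}{\pi n_1}\operatorname{tr}\Pi M-d_i\Big|\xrightarrow{P}0.$$

**Proof.** Everything depends on $V$ through $JV$, so we may take $V\in SO(n)$. The entries of $H$, $H\Psi H$, $\Pi$ and $\Pi M\Pi$ are $C$-Lipschitz, and by (P3) they have variance $O(1/n)$. Changing the signs of columns of $V$ shows that the off-diagonal entries of $H$ and $H\Psi H$ have mean zero. Also, (2.2) gives $N_2/(bn_1)\le\kappa\le bN_2/n_1$.

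(i) Regard $H$ as a function of a positive definite matrix $D$. Haar invariance gives $\mathrm EH(ODO')=O\,\mathrm EH(D)\,O'$. Differentiate along rotations of the $(i,j)$ plane, using $dH=-H(dD)H$. With $h_i=\mathrm EH_{ii}$, the $(i,j)$ entry reads
$$h_i-h_j=(d_j-d_i)\,\mathrm E[H_{ii}H_{jj}+H_{ij}^2]=(d_j-d_i)h_ih_j+O(1/n).$$
Since $\pi/b\le h_i\le b$, there is a number $\kappa_0$ with $1/h_i=d_i+\kappa_0+O(1/n)$ for all $i$. Comparing $\sum d_ih_i=n_1$ with (2.2) gives
$$(\kappa-\kappa_0)\sum_i\frac{d_i}{(d_i+\kappa_0)(d_i+\kappa)}=O(1).$$
Hence $\kappa_0=\kappa+O(1/n)$.

(ii) Let $t=n^{-1/2}$. By (A.2),
$$(d_i+t\psi_i+\kappa+t\zeta)^{-1}=(d_i+\kappa)^{-1}-tq_i+O(t^2).$$
Summing over $i$ and multiplying by $\kappa+t\zeta$ gives $N_2+O(nt^2)$. So the solution of (2.2) for $D+t\Psi$ is $\kappa+t\zeta+O(t^2)$. Now apply (i) to $D$ and to $D+t\Psi$, and use
$$H(D+t\Psi)=H-tH\Psi H+O(t^2)$$
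in operator norm. This yields $\mathrm E(H\Psi H)_{ii}=q_i+O(n^{-1/2})$. The variance bound completes (ii).

(iii) By sign symmetry, $\mathrm E(\Pi M\Pi)_{ii}=\sum_jd_j\mathrm E\Pi_{ij}^2$. We have $\mathrm E\Pi_{11}^2=\pi^2+O(1/n)$, and $\Pi^2=\Pi$ gives $(n-1)\mathrm E\Pi_{12}^2=\pi-\mathrm E\Pi_{11}^2$. Also $\mathrm E\operatorname{tr}\Pi M=\pi\sum d_j$. The expression inside the absolute value therefore has mean $O(1/n)$. Apply (P3) and a union bound. □

A *polynomial* will mean a sum of boundedly many products of boundedly many factors, each of which is $X,X',Y,Y'$ or a nonrandom matrix of bounded norm and size $O(n)$. A sequence of random matrices $M$ is *regular* if $\|M\|$ is bounded on $\mathcal E$ and, for each $\varepsilon>0$, some polynomial $M_\varepsilon$ satisfies
$$\limsup\mathrm E\,1_{\mathcal E}\|M-M_\varepsilon\|_F^2\le\varepsilon.$$

Sums and products of regular matrices are regular. By the Weierstrass theorem, so are continuous functions of symmetric regular matrices. By (P1) and (P2), $\operatorname{Var}(\operatorname{tr}M/n)=O(n^{-2})$ for a square polynomial $M$. Hence, for square regular $M$, the number $\operatorname{tr}M/n$ differs from a bounded nonrandom sequence by $o_P(1)$.

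Define
$$\mathcal P(M)=\sum_i(v_i'Mv_i)v_iv_i',\qquad\mathcal P_U(M)=\sum_i(u_i'Mu_i)u_iu_i'.$$
Define $\check{\mathcal P}$ and $\check{\mathcal P}_U$ likewise from the reduced sample, padding vectors and matrices with zeros at the omitted rows. All four maps are orthogonal projections and do not increase the operator norm.

For nonrandom $M$ and regular spectra, the overlaps $u_i'Mu_i$ are described much more precisely by Ding et al. (2024) and Lin and Pan (2024). We need a statement that allows $M$ to depend on the data. Its proof combines plane rotations of eigenvectors, as in Bourgade and Yau (2017), with a logarithmic compactness argument of the kind used by Bresch and Jabin (2018).

**Lemma A.3.** *Let $M$ be regular and $n\times n$. For each $\varepsilon>0$ there are nonrandom real polynomials $\phi_n$, taken from a finite set, such that*
$$\limsup\mathrm E\,1_{\mathcal E}\|\mathcal P(M)-\phi_n(XX')\|_F^2\le\varepsilon.$$
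*In particular, $\mathcal P(M)$ is regular. Moreover, $\|\mathcal P(M)-\check{\mathcal P}(M)\|_F\xrightarrow{P}0$. For nonrandom $M$ of bounded norm, the same statements hold for $\mathcal P_U$ with $X'X$, and for the eigenbasis of $S$ with $(n_1/n)S$.*

**Proof.** By contractivity and symmetrization, we may assume that $M$ is a symmetric polynomial. Put $m_{ij}=v_i'Mv_j$, and set $s_i=0$, $u_i=0$ for $i>p_1$.

*Step 1: integration by parts.* Given $(\Lambda,Z)$, the pair $(V,U)$ has density proportional to $\exp(-\frac n2\operatorname{tr}X\Sigma_{11}^{-1}X')$ with respect to Haar measure. For $i\ne j$, let $\partial$ be the derivative along the rotation $\partial v_i=v_j$, $\partial v_j=-v_i$, applied also to $(u_i,u_j)$ if $i,j\le p_1$. Then
$$\partial X=(s_i-s_j)(v_ju_i'+v_iu_j').$$
The logarithm of the density has derivative $-n(s_i-s_j)k_{ij}$, where
$$k_{ij}=v_j'X\Sigma_{11}^{-1}u_i+v_i'X\Sigma_{11}^{-1}u_j.$$

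Let $W$ denote bounds of the form $C(1+\|X\|+\|Z\|)^C$, whose moments are bounded by (P1). We have $\|\partial M\|\le W|s_i-s_j|$ and $\sum_{i,j}(m_{ij}^2+k_{ij}^2)\le nW$. For $\varphi=m_{ij}(m_{jj}-m_{ii})$,
$$\partial\varphi=(m_{jj}-m_{ii})^2-4m_{ij}^2+O(W|s_i-s_j|),\qquad\mathrm E[\partial\varphi\mid\Lambda]=n(s_i-s_j)\,\mathrm E[\varphi k_{ij}\mid\Lambda].$$
Divide by $|s_i-s_j|+1/n$ and sum. By the Cauchy–Schwarz inequality,
$$\mathrm E\sum_{i,j}\frac{(m_{ii}-m_{jj})^2}{|s_i-s_j|+1/n}\le\mathrm E\Big[4n\sum m_{ij}^2+n^2W+nW\sum|m_{ij}k_{ij}|\Big]\le Cn^2.\tag{A.3}$$

*Step 2: smoothing.* Fix an integer $k_0$, and let $n\ge2^{k_0}$. For $x\ge0$ we have $\sum_{k=1}^{k_0}2^k1\{x\le2^{-k}\}\le4/(x+1/n)$. So by (A.3), some $h\in\{2^{-1},\dots,2^{-k_0}\}$ satisfies
$$\mathrm E\sum_{|s_i-s_j|\le h}(m_{ii}-m_{jj})^2\le Chn^2/k_0.$$
Put $\eta=k_0^{-1/2}$, $\omega_j(x)=(1-|x-s_j|/h)_+$ and
$$\chi(x)=\frac{\sum_j\omega_j(x)m_{jj}}{\max\{\sum_j\omega_j(x),\ \eta nh\}}.$$

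Call $i$ *isolated* if $\sum_j\omega_j(s_i)<\eta nh$. An interval of length $h/2$ containing an isolated $s_i$ contains at most $2\eta nh$ of the $s_j$. On $\mathcal E$ there are therefore at most $C\eta n$ isolated indices. Applying Jensen's inequality to the other indices gives
$$\mathrm E\,1_{\mathcal E}\frac1n\sum_i\{m_{ii}-\chi(s_i)\}^2\le C\eta+\frac C{\eta k_0}\le Ck_0^{-1/2}.$$

On $\mathcal E$, the function $\chi$ is bounded, with a Lipschitz constant bounded in terms of $k_0$. Such functions can be uniformly approximated on $[0,\sqrt b]$ by a finite set of polynomials in $x^2$. This proves the first claim with a random choice of $\phi$ from a finite set. Next,
$$\|\mathcal P(M)-\phi(XX')\|_F^2=\|\mathcal P(M)\|_F^2+p^{-1}\operatorname{tr}\{\phi(XX')^2-2M\phi(XX')\},$$
and the last term has vanishing variance. The nonrandom $\phi_n$ minimizing its mean is therefore as good as the random choice, up to $o_P(1)$.

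*Step 3: omitted rows.* Omitting $m$ rows changes any polynomial by a matrix of rank $O(m)=o(p)$ whose norm is bounded on $\mathcal E$. Apply Step 2 to both samples and let $\varepsilon\to0$. It follows that $\mathcal P(M)$ is within $o_P(1)$ of the range of $\check{\mathcal P}$, and $\check{\mathcal P}(M)$ is within $o_P(1)$ of the range of $\mathcal P$. In the inner product of $\|\cdot\|_F$,
$$\|\mathcal PM-\check{\mathcal P}M\|_F^2=\langle\check{\mathcal P}M,M-\mathcal PM\rangle+\langle\mathcal PM,M-\check{\mathcal P}M\rangle=o_P(1).$$

For $\mathcal P_U$, exchange the roles of $U$ and $V$. For $S$, apply that argument to the normal matrix $(JX,JY)$. □

### A.2 Proof of Proposition 2.1

By (2.2) and the Cauchy–Schwarz inequality, $(\sum q_i)^2\le(N_2/\kappa)\sum(d_i+\kappa)q_i^2$. Hence
$$\sum_i\kappa(2d_i+\kappa)q_i^2-\frac{\kappa^2}{N_2}\Big(\sum_iq_i\Big)^2\ge\kappa\sum_id_iq_i^2.\tag{A.4}$$
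Also $g_i^2\le d_i|\Sigma_{21}u_i|^2$. So each block contributes to $L^*$ an amount between zero and its contribution to $\|\Sigma\|_F^2$. In particular $0\le L^*\le\lambda_+^2$.

If $p_2/n\to0$, the last two blocks contribute $o(1)$. In that case only the leading block is needed below, with $T^0=[\mathcal P_U(\Sigma_{11}),0,0]$. We now assume $\lim p_2/n>0$.

*Step 1: a bounded approximate minimizer.* Use the norm $|(q,\rho)|_*^2=|q|^2/n+\rho^2$. On $\mathcal E$ we have $|\sum q_iy_iy_i'|\le b|q|$. Together with (A.4), this shows that the Hessian of $\Phi/n$ lies between two positive constants. Half of its gradient is $\gamma=((\gamma_i),\gamma_0)$, where
$$\gamma_i=y_i'\Delta y_i+\psi_i-d_i^2q_i,\qquad\gamma_0=\frac{\operatorname{tr}\Delta}n,\qquad\Delta=\sum_iq_iy_iy_i'+\rho I-\Sigma_{22}.\tag{A.5}$$

Gradient descent from zero with a small constant step therefore converges geometrically, uniformly on $\mathcal E$. Given $\varepsilon>0$, a fixed number of steps produces $(q,\rho^0)$ such that, on $\mathcal E$,
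$$|\gamma|_*\le\varepsilon,\qquad\Phi(q,\rho^0)\le\min\Phi+\varepsilon p,\qquad|(q,\rho^0)|_*\le C,$$
with $C$ independent of $\varepsilon$. By (A.5) and induction, $\max|q_i|$ is bounded by a constant depending on $\varepsilon$. The pair $(q,\rho^0)$ is a sign invariant function of $\tilde Y$.

*Step 2: an oracle.* Let $e_i$ be the coordinate vectors. On $\mathcal E$, define $T^0$ by (A.1) with
$$\tilde A=\operatorname{diag}(f_i),\qquad\tilde F=\sum_{i\le r}g_ie_ie_i'H,\qquad\tilde Q=Q^0=H\Psi H,\qquad\rho=\rho^0.$$
For this choice, $L_1=|\Sigma_{11}|^2-\sum f_i^2$ and $L_2=|\Sigma_{12}|^2-\sum g_i^2H_{ii}$. For any symmetric $M$ with columns in $\mathcal V$,
$$\operatorname{tr}Q^0DMD=\operatorname{tr}\Psi M.\tag{A.6}$$
Thus the second term of $L_3(Q^0,\rho^0)$ equals $\sum_i\{\psi_iQ^0_{ii}-d_i^2(Q^0_{ii})^2\}$.

Apply Lemma A.2 given $(\Lambda,U,\tilde Y)$. Part (ii) allows us to replace $Q^0_{ii}$ by $q_i$, so
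$$\mathrm E\,1_{\mathcal E}L_3(Q^0,\rho^0)=\mathrm E\,1_{\mathcal E}\Phi(q,\rho^0)+o(p).\tag{A.7}$$
Since $\sum_{i,j}(y_i'y_j)^2\le nb^2$, it also gives $\mathrm E\,1_{\mathcal E}\sum_{i\ne j}(Q^0_{ij})^2(y_i'y_j)^2=O(1)$. Using part (i) for $L_2$, Lemma A.1 yields
$$\mathrm E\,1_{\mathcal E}\|T^0-\Sigma\|_F^2\le\mathrm E[L^*]+\varepsilon+o(1).\tag{A.8}$$

*Step 3: the lower bound.* Let $T\in\mathcal R$. We may assume $R(T)\le\lambda_+^2$. By equivariance, $T$ has the form (A.1) with
$$\tilde A=A(V\Lambda),\quad\tilde F=F(V\Lambda)JV,\quad\tilde Q=V'J'Q(V\Lambda)JV,\quad\rho=\rho(V\Lambda).$$
These coefficients are sign invariant, and the rows of $\tilde F$ and $\tilde Q$ lie in $\mathcal V$.

Clearly $L_1\ge|\Sigma_{11}|^2-\sum f_i^2$. For $x\in\mathcal V$,
$$x'Dx-2g_ix_i=(x-g_iHe_i)'D(x-g_iHe_i)-g_i^2H_{ii}.$$
Hence $L_2\ge|\Sigma_{12}|^2-\sum g_i^2H_{ii}$.

To treat $L_3$, we first bound the coefficients. Given $X$, the block $T_{22}$ is quadratic in $Z$. Its centred quadratic part is uncorrelated with the rest and has mean square
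$$|Q|^2\{(\operatorname{tr}\Sigma_{22\cdot1})^2+\operatorname{tr}\Sigma_{22\cdot1}^2\}/n^2\ge c|Q|^2.$$
So $\mathrm E|\tilde Q|^2=\mathrm E|Q|^2\le Cn$. On $\mathcal E$ we also have $\sqrt{p_2}\,|\rho|\le|T_{22}|+b|Q|$. Therefore
$$\mathrm E\,1_{\mathcal E}|((\tilde Q_{ii}),\rho)|_*^2\le C.\tag{A.9}$$

The function $L_3$ is convex. Its tangent inequality at $(Q^0,\rho^0)$, together with (A.6), gives
$$L_3(\tilde Q,\rho)\ge L_3(Q^0,\rho^0)+2\sum_i\tilde\gamma_i(\tilde Q_{ii}-Q^0_{ii})+2n\tilde\gamma_0(\rho-\rho^0).$$
Here $\tilde\gamma$ is (A.5) with $Q^0_{ii}$ in place of $q_i$ and with $\psi$ unchanged. By Lemma A.2(ii), $\mathrm E\,1_{\mathcal E}|\tilde\gamma-\gamma|_*^2\to0$.

By (A.9) and the Cauchy–Schwarz inequality, the last two terms have expectation at least $-C\varepsilon p-o(p)$ on $\mathcal E$, with $C$ independent of $\varepsilon$. Lemma A.1, Lemma A.2(i) and (A.7) now give
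$$R(T)\ge\mathrm E[L^*]-C\varepsilon-o(1),$$
uniformly in $T$.

*Step 4: the bound is attained.* Put
$$K=VDV'=\mathcal P(YY'),\quad\bar H=J'(JKJ')^{-1}J,\quad\bar\Psi=V\Psi V',\quad\bar q=V\operatorname{diag}(q)V'.$$
By Lemma A.3, $K$ is regular. So for each $t>0$, the quantity $n^{-1}\operatorname{tr}\,t(K+tI)^{-1}$ is nonrandom up to $o_P(1)$. On $\mathcal E$, its derivative in $t$ lies between positive constants on a fixed compact interval containing $\kappa$. By (2.2), $\kappa$ is then nonrandom up to $o_P(1)$.

Along the iteration of Step 1,
$$\Delta=Y'\bar qY+\rho I-\Sigma_{22},\qquad\bar\Psi=(K+\kappa I)^2\bar q-\frac{\kappa^2\operatorname{tr}\bar q}{N_2}I,$$
$$V\operatorname{diag}(\gamma_i)V'=\mathcal P(Y\Delta Y')+\bar\Psi-K^2\bar q.$$
By induction and Lemma A.3, $\bar\Psi=\mathcal P(\bar\Psi)$ is regular and $\rho^0$ is nonrandom up to $o_P(1)$.

Next, $g_i=s_iu_i'\Sigma_{12}B'u_i+u_i'\Sigma_{12}Z'v_i$, and the last term has mean square $O(1/n)$. Up to $o_P(1)$ in $\|\cdot\|_F$, we thus have
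$$T^0=\big[\,\mathcal P_U(\Sigma_{11}),\ \mathcal P_U(\Sigma_{12}B')X'\bar HY,\ Y'\bar H\bar\Psi\bar HY+\rho^0I\,\big].\tag{A.10}$$

Replace $\mathcal P_U(\Sigma_{11})$, $\mathcal P_U(\Sigma_{12}B')$, $K$ and $\bar\Psi$ by the nonrandom functions of $X'X$ or $XX'$ supplied by Lemma A.3. Truncate each function to a fixed interval containing the corresponding eigenvalues on $\mathcal E$, using $[1/b,b]$ for $K$. Truncation only improves the approximation. Finally, replace $\rho^0$ by its nonrandom approximation.

The result is a member of $\mathcal R$ that is as close to $T^0$ on $\mathcal E$ as we wish, in mean square. Its norm is at most $C(1+\|X\|^2+\|Y\|^2)$, so $\mathcal E^c$ contributes $o(1)$ to its risk. Combine this with (A.8) and Step 3, and let $\varepsilon\to0$. □

### A.3 Proof of Theorem 3.1

We begin with a bound that holds under C3 for every $\Sigma$. Condition on $\mathcal L$, and let $E_1,\dots,E_k$ be a basis of it that is orthonormal for $|\cdot|$. The matrix $S_{\rm out}$ is unbiased and independent of $\mathcal L$, and
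$$\operatorname{Var}(\operatorname{tr}E_jS_{\rm out})=2\operatorname{tr}(\Sigma E_j\Sigma E_j)/m.$$
The sum of these traces is at most the sum of the $k$ largest eigenvalues of $\Sigma\otimes\Sigma$. By Hölder's inequality this is at most $k^{3/4}(pa_4)^{1/2}$. Projection onto the positive semidefinite cone does not increase the loss. Since $k=O(p)$,
$$R(\hat\Sigma_3^*)\le\mathrm E\min_{T\in\mathcal L}\|T-\Sigma\|_F^2+Ca_4^{1/2}p^{-1/4}.\tag{A.11}$$
The minimum is at most $a_2$, because $0\in\mathcal L$. Consequently, if $a_4$ is bounded and a random matrix $T$ is within $o_P(1)$ of $\mathcal L$ in $\|\cdot\|_F$, then
$$R(\hat\Sigma_3^*)\le\mathrm E\min(\|T-\Sigma\|_F^2,a_2)+o(1).\tag{A.12}$$

Now assume C2. We show that $T^0$ is within $o_P(1)$ of $\mathcal L$. If $p_2/n\to0$, this is immediate from Lemma A.3, so suppose otherwise.

Lemma A.2(iii), applied conditionally to the reduced sample, gives $\|\hat K-\check{\mathcal P}(YY')\|\xrightarrow{P}0$. Hence, with probability tending to one, all $\hat d_i$ lie between two positive constants. By Lemma A.3, $\|\hat K-K\|_F\xrightarrow{P}0$.

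Let $\hat H$ be $\check J'(\check J\hat K\check J')^{-1}\check J$, padded with zeros. By the block inversion formula, deleting $m$ rows and columns of $JKJ'$ changes its padded inverse by a matrix of rank at most $m$ and bounded norm. Inversion is Lipschitz in $\|\cdot\|_F$ on matrices bounded below. Therefore $\|\hat H-\bar H\|_F\xrightarrow{P}0$.

By Lemma A.3 and (A.10), $T^0$ is then within $o_P(1)$ of
$$\big[\,\check{\mathcal P}_U(\Sigma_{11}),\ \check{\mathcal P}_U(\Sigma_{12}B')\check X'\hat HY,\ Y'\hat H\check{\mathcal P}(\bar\Psi)\hat HY+\rho^0I\,\big].$$
Since $z_i=Y'\hat H\check v_i$, this matrix lies in the span of family (a).

Now (A.8) and (A.12) give $R(\hat\Sigma_3^*)\le\mathrm E[L^*]+\varepsilon+o(1)$ for every $\varepsilon>0$. The equality in the theorem is Proposition 2.1. Both statements hold along every sequence satisfying C2, which gives uniformity. □

### A.4 Proof of Corollary 3.2

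The likelihood and the prior both factor into a part for $\Sigma_{11}$ and a part for $(B,\Sigma_{22\cdot1})$. So these are independent a posteriori, and $A=\mathrm E[\Sigma_{11}\mid X,JY]$ is an equivariant function of $X$ alone.

Put $M=(X'J'JX+\lambda I)^{-1}$. By conjugacy, the posterior means of $B$ and $\Sigma_{22\cdot1}$ are
$$\hat B=MX'J'JY,\qquad\hat\Sigma_{22\cdot1}=\frac{\nu I+nY'J'(I-JXMX'J')JY}{\nu+n_1-p_2-1}.$$
The posterior mean of $\Sigma$ is therefore
$$\big[A,\ A\hat B,\ \hat B'A\hat B+(1+\operatorname{tr}AM/n)\hat\Sigma_{22\cdot1}\big],$$
which belongs to $\mathcal R$.

By (P1), the prior gives probability tending to one to a set of the form C2, and $\mathrm E\|\Sigma\|^4$ is bounded. On that set, apply Theorem 3.1. Outside it, (A.11) gives $R(\hat\Sigma_3^*)\le C\|\Sigma\|^2$, whose contribution to the Bayes risk is $o(1)$. □

### A.5 Proof of Proposition 3.3

Put $\omega_{ab}=\alpha_{ab}/(\alpha_{ab}+\beta_{ab})$, and define $T\in\mathcal L$ by
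$$T_{aa}=\omega_{aa}\check\Sigma_{2,aa}+(1-\omega_{aa})\frac{pt_a}{p_a}I,\qquad T_{12}=\omega_{12}\check S_{12}.$$
By the second moments of the Wishart distribution, the blocks of $\check\Sigma_2$ contribute $\beta_{ab}+o(1)$ to its risk. Hence $R(T)=\sum_{a\le b}\ell(\alpha_{ab},\beta_{ab})+o(1)$.

The function $\ell(x,y)=\min_\omega\{(1-\omega)^2x+\omega^2y\}$ is nondecreasing and superadditive, and $\sum_{a\le b}\alpha_{ab}\le\alpha$. Thus $G_1\ge0$, and (i) follows from (3.1) and (A.11).

For (ii), put $\xi_k=\mathbf a_k\mathbf a_k'-\Sigma_{11}$, $\eta_k=\mathbf a_k\mathbf b_k'-\Sigma_{12}$ and $\xi_0=\bar S-\Sigma_{11}$. With bars denoting averages over $1\le k\le\check n_1$,
$$\Xi=(\xi_0-\bar\xi)\Sigma_{12}+\xi_0\bar\eta-\frac1{\check n_1(\check n_1-1)}\sum_{j\ne k}\xi_j\eta_k.$$
The three terms are centred and uncorrelated. The formula for normal fourth moments gives
$$\mathrm E\xi_1^2=(pt_1I+\Sigma_{11})\Sigma_{11},\qquad\mathrm E\xi_1\eta_1=(pt_1I+\Sigma_{11})\Sigma_{12},\qquad\mathrm E\eta_1\eta_1'=pt_2\Sigma_{11}+\Sigma_{12}\Sigma_{21},$$
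$$\mathrm E\operatorname{tr}\eta_2'\xi_1\xi_2\eta_1=3\operatorname{tr}\Sigma_{21}\Sigma_{11}^2\Sigma_{12}+|\Sigma_{11}|^2|\Sigma_{12}|^2=O(p^2).$$
Under C1, the trace of any product of at most four blocks of $\Sigma$ is $O(p)$. Therefore
$$p^{-1}\mathrm E\operatorname{tr}\Xi'(T_{12}-\Sigma_{12})=-\tfrac12\omega_{12}c_1t_1\alpha_{12}+o(1),\qquad\mathrm E\|\Xi\|_F^2=\frac{c_1t_1\tau}{c_4}+o(1).$$

Since $\tau\ge c_1t_1^2t_2$, the last quantity is bounded away from zero. Adding the best nonrandom multiple of $[0,\Xi,0]$ to $T$ lowers the risk by
$$\frac{2(\omega_{12}c_1t_1\alpha_{12}/2)^2}{c_1t_1\tau/c_4}+o(1)=G_2+o(1).$$
With (A.11), this proves the inequality in (ii).

Finally, suppose that $\lim\alpha>0$ and that $G_1+G_2\to0$ along a subsequence. Then $\alpha_{12}\to0$ along it, and superadditivity gives
$$G_1\ge\ell(\alpha,\beta_2)-\ell(\alpha,\beta_2-\beta_{12})-o(1).$$
The right side stays away from zero, because $\alpha$ and $\beta_{12}$ do. This is a contradiction. □

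### A.6 Proof of Proposition 3.4

Let
$$e=\mathrm E\|\Sigma_{{\rm or},11}-\Sigma_{11}\|_F^2,\qquad v=\mathrm E\|\bar S-\Sigma_{11}\|_F^2=pt_1^2/N_2+o(1).$$
Since $\bar S$ is unbiased and independent of $\Sigma_{\rm or}$, the matrix
$$T=\Sigma_{\rm or}+\frac e{e+v}[\bar S-\Sigma_{{\rm or},11},0,0]$$
has risk $R(\Sigma_{\rm or})-e^2/(e+v)$. By Lemma A.3, it is within $o_P(1)$ of the span of family (c), so (A.12) applies. The function $e^2/(e+v)$ is increasing in $e$ and 1-Lipschitz in each argument. It thus remains to show that $e\ge e_0-o(1)$.

By Lemma A.3 and (P1), it suffices to prove $\mathrm E\|\phi(S)_{11}-\Sigma_{11}\|_F^2\ge e_0$ for every real polynomial $\phi$. Let $M=\mathrm E\phi(S)_{11}$, and let a superscript $\circ$ denote the traceless part.

Take an antisymmetric $\Omega$ supported on the leading block, and perturb $\Sigma$ to $\exp(t\Omega)\Sigma\exp(-t\Omega)$. By equivariance, the derivative of $M$ at $t=0$ is $\Omega M-M\Omega$. The Fisher information of the complete cases in this direction is
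$$\frac{n_1}2\big|\Sigma^{-1/2}(\Omega\Sigma-\Sigma\Omega)\Sigma^{-1/2}\big|^2\le\frac{n_1\lambda_+}{2\lambda_-}|\Omega|^2.$$
For an orthonormal basis $(\Omega_k)$ of such matrices, diagonalizing $M$ shows that $\sum_k|\Omega_kM-M\Omega_k|^2=p_1|M^\circ|^2$. The multiparameter Cramér–Rao inequality, summed over the entries, gives
$$\mathrm E\|\phi(S)_{11}-M\|_F^2\ge\vartheta\|M^\circ\|_F^2,\qquad\vartheta=\frac{2p_1\lambda_-}{n_1\lambda_+}.$$
Adding the squared bias,
$$\mathrm E\|\phi(S)_{11}-\Sigma_{11}\|_F^2\ge\vartheta\|M^\circ\|_F^2+\|M^\circ-\Sigma_{11}^\circ\|_F^2\ge\frac{\vartheta\alpha_{11}}{1+\vartheta}=e_0.$$

For the last assertion, $\|\check\Sigma_2-\hat\Sigma_2\|_F\xrightarrow{P}0$, and both matrices have bounded norm on $\mathcal E$. By polynomial approximation, $\phi(\hat\Sigma_2)$ is within $o_P(1)$ of $\phi(\check\Sigma_2)\in\mathcal L$. Apply (A.12). □

## References

- Abadir, K. M., Distaso, W. and Žikeš, F. (2014). Design-free estimation of variance matrices. *Journal of Econometrics*, **181**, 165-180.
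- Anderson, T. W. and Olkin, I. (1985). Maximum-likelihood estimation of the parameters of a multivariate normal distribution. *Linear Algebra and Its Applications*, **70**, 147-171.
- Bodnar, T., Derumigny, A. and Parolya, N. (2026). Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.
- Bourgade, P. and Yau, H.-T. (2017). The eigenvector moment flow and local quantum unique ergodicity. *Communications in Mathematical Physics*, **350**, 231-278.
- Bresch, D. and Jabin, P.-E. (2018). Global existence of weak solutions for compressible Navier–Stokes equations: thermodynamically unstable pressure and anisotropic viscous stress tensor. *Annals of Mathematics*, **188**, 577-684.
- Cai, T. T. and Zhang, A. (2016). Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. *Journal of Multivariate Analysis*, **150**, 55-74.
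- Ding, X., Li, Y. and Yang, F. (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751.
- Gramacy, R. B., Lee, J. H. and Silva, R. (2007). On estimating covariances between many assets with histories of highly variable length. arXiv:0710.5837.
- Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review*, **53**, 217-288.
- Hyodo, M., Shutoh, N., Seo, T. and Pavlenko, T. (2013). Estimation of the large covariance matrix with two-step monotone missing data. Technical Report 13-05, Hiroshima University.
- Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Annals of Statistics*, **44**, 928-953.
- Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields*, **151**, 233-264.
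- Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *Journal of Multivariate Analysis*, **88**, 365-411.
- Ledoit, O. and Wolf, M. (2020). Analytical nonlinear shrinkage of large-dimensional covariance matrices. *Annals of Statistics*, **48**, 3043-3065.
- LeJeune, D., Patil, P., Javadi, H., Baraniuk, R. G. and Tibshirani, R. J. (2024). Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, **6**, 199-225.
- Lin, Z. and Pan, G. (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.
- Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, **20**, 1029-1058.
- Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press.
- Yu, G., Li, Q., Shen, D. and Liu, Y. (2020). Optimal sparse linear prediction for block-missing multi-modality data without imputation. *Journal of the American Statistical Association*, **115**, 1406-1419.
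- Zhang, A., Brown, L. D. and Cai, T. T. (2019). Semi-supervised inference: general theory and estimation of means. *Annals of Statistics*, **47**, 2538-2566.
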